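# Finite-sample time-shift tests for causality in extremes: optimal power and a transition at tail index two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme events are often described as natural experiments. We determine when they support inference as strong as an experiment does. Our null hypothesis is that the candidate cause lies within a stated, observable distance of a stationary shock sequence that is independent of the effect series. This allows nonlinear feedback, non-stationarity and hidden confounding of size up to $\kappa$. We construct a time-shift test that holds its level under this null at every sample size, without moment or mixing conditions. We then study local alternatives in stable vector autoregressions with smooth effect noise and i.i.d. shocks of tail index $\theta$, taking $\kappa\ge1$ of smaller order than the largest shock. For $\theta<2$, a version tuned to the alternative asymptotically matches the best conditional test that observes the shocks. For $\theta>2$ and a power-law shock density, no valid test detects effects of smaller order than $\kappa^{(\theta-2)/(\theta+2)}n^{-2/(\theta+2)}$, whereas observed shocks give the rate $n^{-1/2}$. With non-negative coefficients and a moment condition on the effect noise, a compound causal tail statistic attains the optimal rate in both regimes.

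## 1 Introduction

Floods, market crashes and geomagnetic storms cannot be assigned at random. Their causes must be inferred from a single record, usually with feedback and unobserved drivers. Causal tail coefficients rest on the idea that a very large shock can substitute for an intervention.

Yin, Sykulski and Veraart (2025) develop this idea for compound responses, and explicitly compare it to a natural experiment. They calibrate their coefficient by shifting one series in time before applying a block bootstrap. Their validity argument is asymptotic and bivariate, and it needs a non-random threshold. Data-dependent thresholds and non-stationarity are left open.

A randomized experiment offers a $p$-value that is valid at every sample size without a model for the response. It also sets a benchmark for power. This paper asks whether extremes can deliver both, and gives three answers.

1. **Validity** (Theorem 1). A time-shift test holds its level in finite samples whenever the cause lies within a stated envelope of a stationary sequence independent of the effect. The statistic is arbitrary, so thresholds and impact weights may be optimized.
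2. **Optimal power** (Theorem 2). Suppose that the shocks are i.i.d. and regularly varying, the cause has fading memory, and confounding is of smaller order than the largest shock. If the information in the response comes from the largest shocks, a likelihood ratio version attains the power of the best conditional test that observes them. This covers linear effects with smooth noise when $\theta<2$, and effects confined to the far tail for every $\theta$.
3. **A sharp transition** (Theorems 3 and 4). For non-negative vector autoregressions with regular noise densities, we find the smallest detectable effect for each $\theta\ne2$. When $\theta>2$, even bounded confounding costs a power of $n$. A declustered compound causal tail statistic is rate-optimal on both sides.

Section 2 states the null hypothesis and Section 3 reviews earlier work. Section 4 constructs the test, Section 5 studies its power, and Section 6 discusses limitations. The proofs are in the supplementary material.

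## 2 Preliminaries

We observe a real candidate cause $X_t$ and an effect $Y_t$ for $t=1,\dots,n$. The effect may be vector valued, in which case $|\cdot|$ is a norm. Stationarity always means strict stationarity. Positive constants $c,C$ may change between lines.

Fix an extremal delay $p$ and allowances $\kappa,\Lambda\ge0$. Define the *envelope*
$$D_t=\kappa+\Lambda\max\big(|X_{t-1}|,\dots,|X_{t-p}|,|Y_t|,\dots,|Y_{t-p}|\big).$$
A real sequence $e$ is *compatible* with the data if $|X_t-e_t|\le D_t$ for all $p<t\le n$.

**Definition 1.** The null hypothesis $H_0$ holds if, possibly on an enlarged probability space, there is a stationary sequence $\varepsilon$ that is independent of $Y$ and almost surely compatible. A test is *valid* at level $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ under every law in $H_0$.

To interpret this, suppose that
$$X_t=F_t(\text{past of }X,\text{ past of }Y,\text{ hidden series})+\varepsilon_t,$$
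where $\varepsilon$ is stationary and independent of all other noise and initial values. If $X$ is not an ancestor of $Y$, then $\varepsilon$ is independent of the whole path of $Y$. This is the exogeneity form of non-causality, due to Sims (1972). The only further requirement is $|F_t|\le D_t$.

Thus $F_t$ may be nonlinear, discontinuous, time-varying or explosive, and the law of $Y$ is unrestricted. The constant $\Lambda$ bounds the growth of own-lag and feedback effects, and $\kappa$ bounds the contribution of hidden series.

For the power results, $\varepsilon$ is i.i.d. and regularly varying with index $\theta>0$. That is, $nP(\varepsilon_1/a_n\in\cdot)\to\nu$ vaguely away from zero, where $nP(|\varepsilon_1|>a_n)\to1$ and $\nu\{|x|>y\}=y^{-\theta}$. We assume $\nu(1,\infty)>0$. The points $\varepsilon_t/a_n$, $t\le n$, then converge to a Poisson process $(\Pi_i)$ with intensity $\nu$. For this fact, Karamata's theorem and Potter's bounds, see Resnick (1987).

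## 3 Existing work on causal tail coefficients and shift tests

Gnecco et al. (2021) introduced the causal tail coefficient. Pasche et al. (2023) adjusted it for observed confounders, and Bodik et al. (2024) adapted it to time series. Yin et al. (2025) consider
$$\lim_{u\to\infty}E\big[h(F_Y(Y_1),\dots,F_Y(Y_p))\mid X_0>u\big],\qquad h(y)=\frac{1-\prod_j(1-\sigma y_j)^{\lambda_j}}{\sigma},\tag{3.1}$$
where $\sigma\in(0,1)$ and the non-negative weights $\lambda_j$ sum to one. They compare this coefficient with its value after delaying $Y$ by $p$ steps. Under feedback, that comparison can favor a false causal claim.

**Example 1.** Take independent standard Pareto innovations, $p=3$, and
$$Y_t=(Y_{t-2}+Y_{t-3})/4+\eta_t,\qquad X_t=Y_{t-1}+Y_{t-2}+\varepsilon_t.$$
In the limit, an extreme of $X_0$ comes from exactly one of $\varepsilon_0,\eta_{-1},\eta_{-2},\dots$, each with positive probability. If it comes from $\varepsilon_0$, the original and delayed windows have the same law. If it comes from $\eta_{-i}$, then $Y_1,Y_2,Y_3$ all diverge. In the delayed window, however, $Y_0,Y_{-1},Y_{-2}$ stay finite for $i=1,2,3$ respectively. So the original coefficient strictly exceeds the delayed one for every weight vector, although $X$ does not cause $Y$.

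Subsequent inference results are asymptotic. Street and Sykulski (2026) prove that a shifted bootstrap has asymptotically correct size for Gaussian vector autoregressions. Bücher and Krali (2026) derive limit theory for the coefficient from independent observations, and Leimenstoll and Schienle (2026) study unequal tail indices. Shi and Shah (2026) test Granger causality given observed confounders, under conditions on regression accuracy. Davis and Ng (2023) and Bodik and Thams (2026) use large shocks for identification.

Finite-sample shift tests are due to Harris (2020) and Yuan and Shou (2024). They test independence of the two observed series, which excludes feedback and confounding.

Our construction borrows four ideas. Placing the observed statistic at a random position in a window is the serial method of Besag and Clifford (1989). Maximizing a $p$-value over unobserved quantities follows Berger and Boos (1994) and Rosenbaum (2002). Requiring a calm period before an extreme is runs declustering, and Bodik and Pasche (2024) use a related condition for causal discovery. The upper bound on power uses the orbit argument of Lehmann and Stein (1949).

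## 4 The onset shift test

### 4.1 Construction

We would like to shift the shocks $\varepsilon$ against $Y$, but they are known only to within $D_t$. This uncertainty is small after a calm period and large just after an extreme of either series. The statistic is therefore built to ignore the aftermath of extremes.

Choose integers $R\ge p$ and $r\ge1$, and put $N=r+2R$ and $I=\{N+1,\dots,n-N\}$. Choose thresholds $u$, $v=u/K$ and $w=u/K^2$, with $K>1$. Define the *onset indicator* and the *mask* by
$$O_t(e)=\mathbb 1\Big\{|e_t|>u,\ \max_{1\le j\le R}|e_{t-j}|\le v\Big\},$$
$$m_t=\mathbb 1\big\{|Y_{t+j}|\le w\text{ for all }j\in[-N,N]\setminus[1,R]\big\}.$$
The gap $[1,R]$ leaves room for a causal response.

Let $\psi_t(x)$ be a score that is continuous in $x$ and may depend on all of $Y$. Let $(\zeta_s)$ be i.i.d. tie-breakers independent of everything else, possibly zero. For $|s|\le r$, set
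$$S_s(e)=\sum_{t\in I}m_t\,O_{t-s}(e)\,\psi_t(e_{t-s})+\zeta_s.\tag{4.1}$$
Define $S_s^+$ and $S_s^-$ by replacing each summand with its supremum and infimum over compatible $e$. Each requires only interval checks and a one-dimensional optimization.

**Definition 2.** The *onset shift $p$-value* is
$$\hat p=\max_{0\le i\le r}\ \frac{\#\{s\in[-i,r-i]:S_s^+\ge S_0^-\}}{r+1}.$$

### 4.2 Validity

**Theorem 1.** *If $\varepsilon$ is stationary and independent of $Y$, then for every $n>2N$ and every $\alpha$,*
$$P(\hat p\le\alpha,\ \varepsilon\text{ is compatible})\le\alpha.$$
*In particular, the test is valid. The same holds if the sum in (4.1) is replaced by any fixed measurable function of $(e_{t-s})_{N-R<t\le n-N}$ and $Y$, and $S_s^\pm$ are any measurable upper and lower bounds on $S_s(e)$ over compatible $e$.*

The second statement permits order-statistic thresholds and optimized weights, provided that they are recomputed for each shifted sequence. If the envelope fails with some probability, the size exceeds $\alpha$ by at most that probability. For example, with $\kappa=a_n/\log n$, this excess vanishes for any stationary additive hidden term with tail index greater than $\theta$.

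## 5 Power of the test

### 5.1 Setting

Throughout this section, $p$, $\Lambda$ and $\rho\in(0,1)$ are fixed.

**Assumption 1** (Fading memory). The shocks are i.i.d. and regularly varying as in Section 2. With probability tending to one,
$$|X_t-\varepsilon_t|\le C(\kappa+M_t)\quad(1\le t\le n),\qquad M_t=\sum_{j=1}^{t-1}\rho^j|\varepsilon_{t-j}|+\sum_{j=0}^{t-1}\rho^j|Y_{t-j}|.\tag{5.1}$$

**Assumption 2** (Tuning). The tuning parameters are deterministic. They satisfy $R/\log n\to\infty$, $R/r\to0$ and $K\to\infty$, with $r,K=n^{o(1)}$. Moreover, $u\ge n^c$ for some $c>0$, and $1\le\kappa\le w$.

Our leading example is the bivariate VAR($p$), started from zero:
$$X=\Phi_{XX}X+\Phi_{XY}Y+\varepsilon,\qquad Y=\Phi_{YY}Y+\gamma_n\Phi_{YX}X+\eta.\tag{5.2}$$
The $\Phi$'s are lag polynomials without constant term. The noise $\eta$ is i.i.d. with density $f$, is independent of $\varepsilon$, and has a finite moment of some positive order. We assume that $\gamma_n\ge0$ converges, that the system is stable at the limit, and that $1-\Phi_{XX}$ has no zero in the closed unit disc. We take $\Lambda$ at least as large as the sum of the absolute coefficients of $\Phi_{XX}$ and $\Phi_{XY}$.

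Then (5.1) holds, and $|X_t-\varepsilon_t|\le D_t-\kappa$. With $c(z)=\sum_jc_jz^j=\Phi_{YX}/(1-\Phi_{XX})$, eliminating $X$ gives
$$U:=(1-\Phi_{YY}-\gamma_nc\,\Phi_{XY})Y=\eta+\gamma_nc\,\varepsilon.\tag{5.3}$$
The map $Y\mapsto U$ is a bijection. For large $n$, its inverse has uniformly geometrically decaying coefficients.

### 5.2 Comparison with an experiment

**Model 1.** Let $x_t=a_n^{-1}\sum_{j=1}^{t-1}c_j\varepsilon_{t-j}$, with $|c_j|\le C\rho^j$. The series $Y$ is a known bijective transformation of $U_1,\dots,U_n$. Given $\varepsilon$, these are independent with densities $f(\cdot\mid x_t)$. The densities are positive and continuous in $x$. Their squared Hellinger distance $H^2(x,x')=\int(\sqrt{f(\cdot\mid x)}-\sqrt{f(\cdot\mid x')})^2$ satisfies
$$H^2(x,0)\le C|x|^q\qquad\text{for some }q\ge1\text{ with }q>\theta.\tag{5.4}$$
Write $P_n$ for this law, and $Q_n$ for the law of $(\varepsilon,Y)$ when every $x_t$ is replaced by zero. We assume $\sup_{n,t}E_{Q_n}|Y_t|^b<\infty$ for some $b>0$.

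By (5.3), the VAR is a case of Model 1 with $q=2$ when $\theta<2$, $\gamma_n=\tau/a_n$, and $f$ is positive with finite Fisher information. If $f(\cdot\mid x)$ is constant for $x$ near zero, then (5.4) holds for every $\theta$. The response may affect the scale or shape of $Y$, and may involve several lags and series.

For a countable array $z$, let $\beta(z)$ be the power of the most powerful level-$\alpha$ test of $\bigotimes_kf(\cdot\mid0)$ against $\bigotimes_kf(\cdot\mid z_k)$. Put
$$\beta^*=E\,\beta\big((c_j\Pi_i)_{i,j}\big).$$
This is the limiting power of an experimenter who sees every shock, knows the model, and applies the Neyman–Pearson test conditionally on the shocks.

**Theorem 2.** *Suppose that Model 1 and Assumption 1 hold.*

*(a) Consider tests based on $(\varepsilon_1,\dots,\varepsilon_n,Y)$ that have level $\alpha$ whenever $\varepsilon$ is stationary and independent of $Y$. Their power under $P_n$ has upper limit at most $\beta^*$. In the VAR case, this bound applies to all valid tests based on $(X,Y)$.*

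*(b) Let $1\le\kappa=o(a_n)$. Fix $\delta>0$ and $J\in\mathbb N$. Take $u=\delta a_n$, the other parameters as in Assumption 2, $\zeta_s$ uniform on $(0,\delta)$, and*
$$\psi_t(x)=\sum_{j=1}^J\log\frac{f(U_{t+j}\mid c_jx/a_n)}{f(U_{t+j}\mid0)}.\tag{5.5}$$
*Then*
$$\lim_{\delta\to0,\,J\to\infty}\ \limsup_{n\to\infty}\big|P_n(\hat p\le\alpha)-\beta^*\big|=0.$$
*Hence, if $\delta_n\to0$ and $J_n\to\infty$ slowly enough, the test is valid for every $n$ and its power tends to $\beta^*$.*

Protection against all of $H_0$ therefore costs no asymptotic power. The score (5.5) is an optimal compound impact function. Unlike (3.1), it depends on the size of the initiating shock.

### 5.3 The compound causal tail statistic

The next version needs no knowledge of the response law. Fix a distribution function $F$ with a bounded, continuous, positive density. Take $h$ from (3.1) with positive weights. Set $\zeta_s=0$ and
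$$\psi_t(x)=\chi(x/u)\,h\big(F(Y_{t+1}),\dots,F(Y_{t+p})\big),\qquad\chi(y)=\min\{1,(y-1)_+\}.\tag{5.6}$$
The ramp $\chi$ limits how much a small perturbation of the shocks can change the statistic.

**Model 2.** Let
$$Y_t=Y_t^0+\gamma_n\sum_{j=1}^{t-1}d_j\varepsilon_{t-j},$$
with $\gamma_n>0$ bounded. The real series $Y^0$ is independent of $\varepsilon$ and satisfies $\sup_{n,t}E|Y_t^0|^b<\infty$ for some $b\in(0,\theta)$. It is otherwise arbitrary. The coefficients may depend on $n$, and satisfy $|d_j|\le C\rho^j$, $d_1,\dots,d_p\ge0$, and $d_{j_0}\ge c$ for some $j_0\le p$.

This includes (5.2) with non-negative coefficients and $\Phi_{YX}\neq0$.

**Theorem 3.** *Suppose that Model 2 and Assumptions 1 and 2 hold. Let $k=nP(\varepsilon_1>u)$. If, for some $b'\in(0,b)$,*
$$k^{-1/2}+\kappa/u+u^{-b'}=o\big(\min(1,\gamma_nu)\big),\tag{5.7}$$
*then the test with score (5.6) satisfies $\hat p\to0$ in probability. In particular, if $k\to\infty$, it is consistent against a fixed $\gamma_n=\gamma>0$ for every tail index.*

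### 5.4 The detection boundary

**Theorem 4.** *Consider (5.2) with regularly varying shocks of index $\theta\ne2$, non-negative coefficients and $\Phi_{YX}\ne0$. Suppose that $(\log f)'$ is bounded and Lipschitz. If $\theta>2$, suppose also that $\varepsilon_1$ has a density $g(x)\asymp(1+|x|)^{-\theta-1}$ and that $E|\eta_1|^b<\infty$ for some $b>1$. Let $1\le\kappa=o(a_n)$, and define*
$$\gamma_n^*=\begin{cases}1/a_n,&\theta<2,\\[2pt] \kappa^{(\theta-2)/(\theta+2)}\,n^{-2/(\theta+2)},&\theta>2.\end{cases}$$

*(a) If $\gamma_n/\gamma_n^*\to\infty$, the test with score (5.6) and suitable tuning has power tending to one.*

*(b) If $\gamma_n/\gamma_n^*\to0$, the power of every sequence of valid tests has upper limit at most $\alpha$.*

*(c) If instead $\kappa/a_n\to\infty$, the conclusion of (b) holds whatever $\gamma_n$ is.*

Student's $t$ innovations with suitable degrees of freedom meet these conditions. For $\theta>2$, an observer of the shocks faces the ordinary regression (5.3), with detection rate $n^{-1/2}$. This is polynomially smaller than $\gamma_n^*$, even when $\kappa=1$.

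## 6 Discussion and conclusion

For linear effects in the models above, the natural experiment analogy is exact in the limit when $\theta<2$. The information is then carried by a few shocks that are too large for the permitted confounding to imitate. When $\theta>2$, most of the information lies in moderate shocks, which can be imitated. The best rate then comes from the roughly $u^2/\kappa^2$ shocks above $u=(n\kappa^2)^{1/(\theta+2)}$.

The results have limits. The user must state $\kappa$ and $\Lambda$, as in a sensitivity analysis. The power guarantees exclude hidden shocks as large as the largest shocks of the cause. They also use deterministic thresholds, and Theorem 2 uses a score tuned to the alternative. We do not determine the boundary at $\theta=2$, and we have not studied finite-sample power numerically.

---

# Supplementary material

## S1 Theoretical results

### S1.1 Validity

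*Proof of Theorem 1.* Define $T_s=S_s(\varepsilon)$ for all $s\in\mathbb Z$. This sequence is stationary, because $(\varepsilon_{-s},\zeta_s)_s$ is stationary and independent of $Y$. Let
$$p_i=\frac{\#\{s\in[-i,r-i]:T_s\ge T_0\}}{r+1}.$$
If $\varepsilon$ is compatible, then $S_s^+\ge T_s$ and $S_0^-\le T_0$, so $\hat p\ge p_i$ for every $i$.

By stationarity, $p_i$ has the same law as $p_i'=\#\{s\in[0,r]:T_s\ge T_i\}/(r+1)$. At most $\alpha(r+1)$ indices $i$ satisfy $p_i'\le\alpha$. To see this, note that the one with the smallest $T_i$ counts all of them in its numerator. Hence
$$P(\hat p\le\alpha,\ \varepsilon\text{ compatible})\le\frac1{r+1}\sum_{i=0}^rP(p_i'\le\alpha)\le\alpha.\qquad\square$$

### S1.2 Recovering the onsets

Let $\Omega_n$ be the event that (5.1) holds and
$$\rho^R\max_{t\le n}(|\varepsilon_t|+|Y_t|)\le n^{-2}.\tag{S1}$$
Since $R/\log n\to\infty$, any uniform moment bound gives (S1) with probability tending to one.

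Call a shift $s\in[-r,r]$ *clean* if $s\notin[-3R,-1]$. Call a time $t$ *crowded* if $|\varepsilon_i|>w$ for at least two indices $i\in[t-2R,t]$.

**Lemma 1.** *Under Assumption 2, the following holds on $\Omega_n$ for large $n$. Let $e$ be compatible, let $s$ be clean, let $t+s\in I$, and suppose $m_{t+s}=1$.*

*(i) We have $|e_t-\varepsilon_t|\le C(\kappa+M_t)$. If $|e_t|>u$, then $|\varepsilon_i|>cu$ for some $i\in[t-R,t]$.*

*(ii) If $t$ is not crowded and $|\varepsilon_t|>w$, then $|e_t-\varepsilon_t|\le Cw$ and $O_t(e)=\mathbb 1\{|e_t|>u\}$.*

*(iii) If $t$ is not crowded and $|\varepsilon_t|\le w$, then $O_t(e)=0$.*

*Proof.* Since $M_{i-j}\le\rho^{-j}M_i$, condition (5.1) gives $D_i\le C(\kappa+M_i)$. Thus $|e_i-\varepsilon_i|\le C(\kappa+M_i)$ for all $i>p$.

Because $s$ is clean, the mask gives $|Y_i|\le w$ on $[t-2R,t]$. Together with (S1) and $1\le\kappa\le w$, this yields
$$|e_i-\varepsilon_i|\le C\Big(w+\max_{1\le j\le R}|\varepsilon_{i-j}|\Big),\qquad i\in[t-R,t].\tag{S2}$$
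As $w=o(u)$, part (i) follows.

In case (ii), all earlier shocks in $[t-2R,t]$ have size at most $w$. So (S2) gives $|e_t-\varepsilon_t|\le Cw$, and also $|e_i|\le Cw\le v$ for $t-R\le i<t$.

In case (iii), suppose $|e_t|>u$. By (i), $|\varepsilon_i|>cu$ for some $i\in[t-R,t-1]$. This is the only exceedance of $w$ in $[t-2R,t]$. Hence (S2) gives $|e_i|\ge cu-Cw>v$, and $O_t(e)=0$. $\square$

### S1.3 Optimal power

Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. Therefore
$$|\beta(z)-\beta(z')|\le d_{TV}\Big(\bigotimes_kf(\cdot\mid z_k),\bigotimes_kf(\cdot\mid z'_k)\Big)\le\Big(\sum_kH^2(z_k,z'_k)\Big)^{1/2}.\tag{S3}$$
By Scheffé's lemma, $x\mapsto f(\cdot\mid x)$ is continuous in Hellinger distance.

With indices taken modulo $n$, define
$$x_t^{\delta,J}=a_n^{-1}\sum_{j=1}^Jc_j\varepsilon_{t-j}\mathbb 1\{|\varepsilon_{t-j}|>\delta a_n\}.$$
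Let $P_n^{\delta,J}$ be the law of $(\varepsilon,Y)$ with $x^{\delta,J}$ in place of $x$. Distances and contiguity below refer to laws of $(\varepsilon,Y)$.

**Lemma 2.** *In Model 1, as $\delta\to0$ and $J\to\infty$,*
$$\limsup_nd_{TV}(P_n,P_n^{\delta,J})\to0\qquad\text{and}\qquad\lim_nE\beta(x^{\delta,J})\to\beta^*.$$
*Moreover, $P_n$ is contiguous to $Q_n$.*

*Proof.* Put $y^{\delta,J}=x-x^{\delta,J}$. With probability tending to one, none of the last $J$ shocks exceeds $\delta a_n$ in size. Young's inequality then gives
$$\|y^{\delta,J}\|_q\le Ca_n^{-1}\big\|\varepsilon\mathbb 1\{|\varepsilon|\le\delta a_n\}\big\|_q+C\rho^Ja_n^{-1}\|\varepsilon\|_q.$$
By Karamata's theorem, the $q$th power of the first term has limiting mean $O(\delta^{q-\theta})$, and $\|\varepsilon\|_q=O_P(a_n)$. Thus $\|y^{\delta,J}\|_q\to0$ in probability, letting first $n\to\infty$ and then $\delta\to0$, $J\to\infty$.

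Fix $(\delta_0,J_0)$, and let $A_0$ be the support of $x^{\delta_0,J_0}$. Off $A_0$ we have $x=y^{\delta_0,J_0}$. So (5.4) and the triangle inequality give
$$\sum_{t\notin A_0}H^2(x_t,x_t^{\delta,J})\le C\big(\|y^{\delta_0,J_0}\|_q^q+\|y^{\delta,J}\|_q^q\big).$$
Both $|A_0|$ and $\max_t|x_t|$ are $O_P(1)$. By uniform continuity on compact sets, the sum over $A_0$ vanishes in the same iterated limit. Now let $\delta_0\to0$ and $J_0\to\infty$, and apply (S3) conditionally on $\varepsilon$. This proves the first claim.

With probability tending to one, the exceedances of $\delta a_n$ are more than $J$ apart. Poisson convergence and (S3) then give
$$E\beta(x^{\delta,J})\to E\beta\big((c_j\Pi_i)_{j\le J,\,|\Pi_i|>\delta}\big).$$
Since $q>\theta$, we have $\sum_{i,j}|c_j\Pi_i|^q<\infty$ almost surely. The second claim follows from (S3).

Finally, outside an event of arbitrarily small probability, $x^{\delta,J}$ has a bounded number of non-zero entries, all bounded. The conditional likelihood ratios $dP_n^{\delta,J}/dQ_n$ are then products of boundedly many independent factors from an $L^1$-compact family. They are therefore uniformly integrable, so $P_n^{\delta,J}$ is contiguous to $Q_n$. The first claim transfers this to $P_n$. $\square$

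*Proof of Theorem 2(a).* Condition on the orbit of $(\varepsilon_1,\dots,\varepsilon_n)$ under cyclic rotation. The conditional law is that of a uniform rotation of a fixed vector. It extends periodically to a stationary sequence. Hence the rejection probability under $Q_n$, averaged over each orbit, is at most $\alpha$.

Rotating $\varepsilon$ only permutes the entries of $x^{\delta,J}$. So the maximal conditional power against $P_n^{\delta,J}$ is the same concave, non-decreasing function of the conditional size at every point of the orbit. By Jensen's inequality, the power against $P_n^{\delta,J}$ is at most $E\beta(x^{\delta,J})$. Lemma 2 gives the bound $\beta^*$.

In the VAR, the first equation of (5.2) makes $X$ a fixed function of $(\varepsilon,Y)$, and $\varepsilon$ is always compatible. Every valid test based on $(X,Y)$ is therefore a test of the kind just considered. $\square$

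*Proof of Theorem 2(b).* We first work under $Q_n$. Let $A=\{t:|\varepsilon_t|>u\}$, so that $E|A|=O(1)$. With probability tending to one, (S1) and the following three statements hold.

- The exceedances of $w$ by $|\varepsilon|$ are more than $2N$ from each other and from the ends of the sample. This uses $P(|\varepsilon_1|>w)=n^{-1+o(1)}$, from Potter's bounds.
- No $|\varepsilon_t|$ is within $Cw$ of $u$. This uses $w=o(a_n)$ and the fact that $\nu$ has no atoms.
- We have $|Y_i|\le w$ within distance $2N$ of $A$. By independence, this fails with probability $O(Nw^{-b})$.

On this event, for any $X$ satisfying (5.1), Lemma 1 gives $|S_s^\pm-T_s|\le\Delta_s$ for every clean $s$, where
$$T_s=\sum_{t\in A}\psi_{t+s}(\varepsilon_t)+\zeta_s,\qquad\Delta_s=\sum_{t\in A}\ \sup_{|x-\varepsilon_t|\le Cw}|\psi_{t+s}(x)-\psi_{t+s}(\varepsilon_t)|.$$

Condition on any $\varepsilon$ satisfying the first statement. Then $(T_s,\Delta_s)_{|s|\le r}$ is stationary and $J$-dependent. Because of $\zeta_0$, the distribution function $F_\varepsilon$ of $T_0$ is $1/\delta$-Lipschitz. Split each window of $r+1$ shifts into $J+1$ i.i.d. subsequences. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound show that the empirical distribution functions of all $r+1$ windows approach $F_\varepsilon$ uniformly, in probability.

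The log densities are continuous in $x$, and $w/a_n\to0$, so $\Delta_0\to0$ in probability. By stationarity, the fraction of shifts with $\Delta_s$ above any fixed positive number also vanishes. The fraction of shifts that are not clean is $O(R/r)$.

Put $\pi=1-F_\varepsilon(T_0)$. We have shown that $|\hat p-\pi|\le Z_n$ whenever (5.1) holds, where $Z_n$ is a function of $(\varepsilon,Y,\zeta)$ that tends to zero under $Q_n$. Since $\pi$ is conditionally uniform, $Q_n(|\pi-\alpha|\le Z_n)\to0$. By contiguity,
$$P_n(\hat p\le\alpha)=P_n(\pi\le\alpha)+o(1).$$

For these $\varepsilon$, the variable $T_0-\zeta_0$ is the conditional log likelihood ratio of $P_n^{\delta,J}$ to $Q_n$. The test $\{\pi\le\alpha\}$ maximizes $E_{Q_n}[\phi\,e^{T_0}\mid\varepsilon]$ among tests $\phi$ of conditional level $\alpha$. Since $0\le\zeta_0\le\delta$, its conditional power against $P_n^{\delta,J}$ lies between $e^{-\delta}\beta(x^{\delta,J})$ and $\beta(x^{\delta,J})$. Lemma 2 gives the stated limit. The last sentence of the theorem follows from a diagonal argument and Theorem 1. $\square$

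### S1.4 The compound causal tail statistic

*Proof of Theorem 3.* Write
$$\xi=\min(1,\gamma_nu),\qquad W_t=\chi(\varepsilon_t/u),\qquad V_t=h\big(F(Y_{t+1}),\dots,F(Y_{t+p})\big),$$
and let $T_s=\sum_{t\in I}W_{t-s}V_t$. The variables $Y_t$ and $M_t$ have bounded $b$th moments, so $P(\Omega_n)\to1$. Regular variation gives $P(|\varepsilon_1|>cu)\le Ck/n$ and $P(\varepsilon_1>2u)\ge ck/n$.

*Step 1: the cost of not observing the shocks.* We claim that on $\Omega_n$,
$$S_0^-\ge T_0-E_0,\qquad S_s^+\le T_s+E_s\quad\text{for clean }s,\tag{S4}$$
where the $E_s\ge0$ have expectation $o(k\xi)$, uniformly in $s$. All summands lie in $[0,1]$. Index each by its shock time $t$, so that its mask is $m_{t+s}$. There are three cases.

Suppose $m_{t+s}=1$ and $t$ is not crowded. By Lemma 1 and the Lipschitz property of $\chi$, the error is at most
$$\mathbb 1\{\varepsilon_t>u/2\}\min\{1,C(\kappa+M_t)/u\}.$$
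The variable $M_t$ is independent of $\varepsilon_t$. These errors therefore have total expectation at most $Ck(\kappa/u+u^{-b})$.

Suppose $m_{t+s}=1$ and $t$ is crowded. By Lemma 1(i), a non-zero error requires one shock of size above $cu$ and another above $w$, both in $[t-2R,t]$. The expected number of such $t$ is at most $CkR^2w^{-b}\le ku^{-b'}$ for large $n$.

Suppose $m_{t+s}=0$. The summand is then zero, which cannot violate the upper bound in (S4). For the lower bound we have $s=0$. The shock $\varepsilon_t$ contributes nothing to $Y_{t+j}$ for $j\le0$. By (S1), it contributes $O(n^{-2})$ for $j>R$. So $m_t=0$ forces one of at most $2N+1$ values of $Y$, with this contribution removed, to exceed $w/2$ in size. That event is independent of $\varepsilon_t$. The expected total loss is at most $CkNw^{-b}\le ku^{-b'}$.

Condition (5.7) now gives the claim.

*Step 2: concentration.* Define $\tilde Y$, $\tilde V$ and $\tilde T$ by setting $d_j=0$ for $j>R$. Direct differentiation gives
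$$\lambda_j(1-\sigma)\le\partial_jh\le\lambda_j/(1-\sigma).\tag{S5}$$
Hence $|T_s-\tilde T_s|\le C/n$ on $\Omega_n$.

Given $Y^0$, summands of $\tilde T_s$ more than $2N$ apart are independent. Each has variance at most $k/n$. Two distinct summands have covariance at most $(EW_1)^2\le(k/n)^2$. Since $Nk/n\to0$,
$$\operatorname{Var}(\tilde T_s\mid Y^0)\le k+4Nk^2/n\le2k.\tag{S6}$$

*Step 3: the gain at shift zero.* For $|s|>3R$, the variables $W_{t-s}$ and $\tilde V_t$ are conditionally independent. Thus
$$E[\tilde T_0-\tilde T_s\mid Y^0]=\sum_{t\in I}\operatorname{Cov}(W_t,\tilde V_t\mid Y^0)=\frac12\sum_{t\in I}E\big[(W_t-W_t')(\tilde V_t-\tilde V_t')\mid Y^0\big].$$
In the $t$th term, a prime means that $\varepsilon_t$ alone is replaced by an independent copy. Both $W_t$ and $\tilde V_t$ are non-decreasing in $\varepsilon_t$, so every integrand is non-negative.

Fix $L>0$, and let $B_t=\{\varepsilon'_t\le u,\ |\tilde Y'_{t+j_0}|\le L\}$. This event is independent of $\varepsilon_t$ given $Y^0$. On $B_t\cap\{\varepsilon_t>2u\}$ we have $W_t-W'_t=1$ and $\tilde Y_{t+j_0}-\tilde Y'_{t+j_0}\ge c\gamma_nu$. By (S5) and the positivity of $F'$, it follows that $\tilde V_t-\tilde V'_t\ge c_L\xi$.

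By Markov's inequality, $\sum_{t\in I}P(B_t\mid Y^0)\ge n/2$ outside an event of probability $CL^{-b}+o(1)$. Off that event,
$$E[\tilde T_0-\tilde T_s\mid Y^0]\ge c_Lk\xi\qquad(3R<|s|\le r).$$

By (5.7), $\sqrt k=o(k\xi)$. Combining the last display with (S4) and (S6), and then letting $L\to\infty$, gives
$$\max_{3R<|s|\le r}P(S_s^+\ge S_0^-)\to0.$$
Therefore $E\hat p\le(6R+1)/(r+1)+o(1)\to0$. $\square$

### S1.5 The detection boundary

We use the following observation.

**Lemma 3.** *Suppose some stationary $\varepsilon'$, independent of $Y$, is compatible with probability $1-o(1)$. Then every valid test rejects with probability at most $\alpha+o(1)$.*

*Proof.* Replace $X$ by $\varepsilon'$ on the event where compatibility fails. The new law is in $H_0$, and it is within $o(1)$ of the original law in total variation. $\square$

*Proof of Theorem 4(a).* Lowering $b$ if necessary, we may assume $b<\theta$, with $b>1$ when $\theta>2$.

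For $\theta<2$, take $u=a_n/L_n$, where $L_n\to\infty$ so slowly that $L_n\le\log n$, $\gamma_nu\ge1$ and $\kappa/u\to0$. Then $k\to\infty$.

For $\theta>2$, take $u=(n\kappa^2)^{1/(\theta+2)}$. Then $\kappa/u\to0$, $k\asymp u^2/\kappa^2$ and $\gamma_n^*=\kappa/u^2$. Take $b'=1$.

In both cases let $K=\min\{\log n,(u/\kappa)^{1/2}\}$. Assumption 2 and (5.7) can then be met, and Theorem 3 applies. $\square$

*Proof of Theorem 4(b).* The score $(\log f)'$ is Lipschitz and has mean zero. Taylor's formula therefore bounds the Kullback–Leibler divergence:
$$\mathrm{KL}\big(f(\cdot-x)\,\|\,f(\cdot-x')\big)\le C(x-x')^2.\tag{S7}$$
In each comparison law below, $(X,Y)$ is obtained from $(\varepsilon,U)$ by the same map as in (5.2) and (5.3). In particular, $Y$ is a function of $U$, and $|X_t-\varepsilon_t|\le D_t-\kappa$.

Suppose $\theta<2$, and compare with the law under which $U=\eta$. That law is in $H_0$. Given $\varepsilon$, the divergence is at most $C\gamma_n^2\|\varepsilon\|_2^2=O_P(\gamma_n^2a_n^2)=o_P(1)$. Pinsker's inequality, applied conditionally, gives the claim.

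Now suppose $\theta>2$, and let $u=(n\kappa^2)^{1/(\theta+2)}$. Then $\gamma_n=o(\kappa/u^2)$ and $\gamma_nu\to0$.

*Step 1: remove the effect of large shocks.* Let $\bar\varepsilon_t=\varepsilon_t\mathbb 1\{|\varepsilon_t|\le u\}$. Let $\bar P_n$ be the law under which $U=\eta+\gamma_nc\,\bar\varepsilon$. By (S7),
$$\mathrm{KL}(P_n\,\|\,\bar P_n)\le C\gamma_n^2\,n\,E\big[\varepsilon_1^2\mathbb 1\{|\varepsilon_1|>u\}\big]\le C\gamma_n^2nu^{2-\theta}=o(1).$$
It therefore suffices to apply Lemma 3 under $\bar P_n$.

*Step 2: bound the conditional law of a shock.* Given $U$ and $\varepsilon_1,\dots,\varepsilon_{t-1}$, the density of $\varepsilon_t$ is proportional to $g(x)\mathcal L(x)$. Here $\mathcal L$ is the likelihood of $U$, integrated over the later shocks and normalized so that $\mathcal L(0)=1$.

Changing $\varepsilon_t$ from $0$ to $x$ changes the log likelihood by at most $C\gamma_n|x|\mathbb 1\{|x|\le u\}$, because $(\log f)'$ is bounded and $\sum_j|c_j|<\infty$. Integration preserves this bound, so it holds for $|\log\mathcal L(x)|$. Since $\gamma_nu\to0$ and $E|\varepsilon_1|<\infty$, the conditional density $g_t$ satisfies
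$$|g_t(x)-g(x)|\le C\gamma_n\,\omega(x)\,g(x),\qquad\omega(x)=1+|x|\mathbb 1\{|x|\le u\}.$$
Let $G_t$ and $G$ be the corresponding distribution functions. Integrating over $(x,\infty)$ for $x\ge0$, and over $(-\infty,x)$ for $x<0$, gives
$$|G_t(x)-G(x)|\le C\gamma_n\,\omega(x)(1+|x|)^{-\theta}.\tag{S8}$$

*Step 3: imitate the remaining effect by confounding.* Define $\varepsilon'_t=G^{-1}(G_t(\varepsilon_t))$. This is the transformation of Rosenblatt (1952), so given $U$ the $\varepsilon'_t$ are i.i.d. with law $G$. They are therefore independent of $Y$. Extend them to all $t\in\mathbb Z$ by independent copies.

Let $\Delta(x)=C'\gamma_n\omega(x)(1+|x|)$. For large $n$ we have $\Delta(x)\le(1+|x|)/2$ for all $x$. Hence both $G(x+\Delta(x))-G(x)$ and $G(x)-G(x-\Delta(x))$ are at least $c\Delta(x)(1+|x|)^{-\theta-1}$. If $C'$ is large enough, this exceeds the right side of (S8). Thus $|\varepsilon'_t-\varepsilon_t|\le\Delta(\varepsilon_t)$.

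For $|x|\le u^2$ we have $\Delta(x)\le C\gamma_nu^2\le\kappa$ for large $n$. Finally,
$$P\Big(\max_t|\varepsilon_t|>u^2\Big)\le Cnu^{-2\theta}\le Cn^{1-2\theta/(\theta+2)}\to0,$$
because $\theta>2$. So $\varepsilon'$ is compatible with probability tending to one, and Lemma 3 applies. $\square$

*Proof of Theorem 4(c).* If $\kappa/a_n\to\infty$, then $\max_t|\varepsilon_t|\le\kappa$ with probability tending to one. The zero sequence is then compatible, and Lemma 3 applies. $\square$
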